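# On the Smallest Robust Regression Models for Lasso-like Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang & Xu (2013) showed that a broad family of Lasso-like algorithms are robust regression problems. With $n$ samples and $m$ features, their uncertainty sets have dimension $nm$. We ask how far this dimension can be lowered. For the $\ell_2$ loss and any norm penalty, we prove that dimension $n\delta^2$ is necessary, where $\delta$ is the Banach–Mazur distance from the penalty to a Euclidean norm. For $n\ge m$, the order $n\delta^2$ is the right one for every norm if the penalty is to be matched within a factor of two, and for every overlapping group Lasso even if it is to be matched exactly. For other penalties, exactness can cost much more. Every polyhedral norm needs all $nm$ dimensions. For $n\ge m$, the latent group Lasso with square-root group-size weights needs $\Theta(nr)$ dimensions, where $r$ is the rank of its group incidence matrix. For the penalties of Yang & Xu, we also determine the factor-two dimension, up to a logarithm, for all $n,m$ and every fixed $\ell_p$ loss with $2\le p<\infty$.

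## 1. Introduction

In this paper we study how many uncertain parameters a robust regression model needs in order to reproduce a given regularizer. Given a design $X\in\mathbb R^{n\times m}$, responses $y\in\mathbb R^n$ and an uncertainty set $U\subset\mathbb R^{n\times m}$, robust regression solves

$$\min_{\beta\in\mathbb R^m}\ \max_{\Delta\in U}\ \|y-(X+\Delta)\beta\|_2. \tag{1}$$

For suitable $U$, the objective equals $\|y-X\beta\|_2+R(\beta)$ for a penalty $R$. El Ghaoui & Lebret (1997) proved this for the Euclidean penalty, and Xu et al. (2010) for the Lasso. Yang & Xu (2013) gave a single construction that covers the group, overlapping group, sparse group and fused Lasso. Bertsimas & Copenhaver (2018) gave such a set for every norm.

All these sets have dimension $nm$: the adversary can move each entry of the design separately. In a structured robust model, as in El Ghaoui & Lebret (1997), the disturbance instead has the form $\Delta_0+\xi_1\Delta_1+\dots+\xi_d\Delta_d$, with $d$ unknown parameters. The strongest version of an equivalence theorem would use the least possible $d$. Some saving is possible. For $n=m=2$, the matrices $\begin{pmatrix}a&-b\\ b&a\end{pmatrix}$ with $a^2+b^2\le1$ give exactly the penalty $\|\beta\|_2$.

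Our first result bounds the least dimension from both sides in terms of the Banach–Mazur distance $\delta$ from $R$ to a Euclidean norm. For $n\ge m$, matching any norm within a factor of two takes $\Theta(n\delta^2)$ parameters. We then turn to exact equivalence and obtain the following table. It refers to the $\ell_2$ loss and positive weights, and all constants are universal.

| Penalty | Least dimension for exact equivalence | Range |
|---|---|---|
| Lasso, fused Lasso, any polyhedral norm | $nm$ | all $n,m$ |
| Group Lasso with $k$ disjoint groups | $\Theta(nk+m)$ | all $n,m$ |
| Overlapping group Lasso, any groups and weights | $\Theta(n\delta^2)$ | $n\ge m$ |
| Latent group Lasso, square-root group-size weights, incidence rank $r$ | $\Theta(nr)$ | $n\ge m$ |

Thus the dimension in the model of Yang & Xu is optimal for the Lasso and the fused Lasso, while for group penalties it can be too large by a factor of order $\min(n,m)$. The lower bounds apply to every compact uncertainty set, convex or not, that is fixed independently of the data.

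To our knowledge this dimension has not been studied before. The closest question concerns transitive spaces of matrices, which can map any nonzero vector to any vector. Over the complex field their least dimension is $n+m-1$ (Azoff, 1986; Davidson et al., 2008). Our problem adds a norm constraint, and this changes the order of the answer. For the Euclidean penalty, an $O(n+m)$ upper bound is the dual form of uniform rank-one recovery by trace-norm minimization (Candès & Plan, 2011), and we claim no novelty for that case. Our upper bounds use the Gaussian width method of Gordon (1988), as developed for atomic norms by Chandrasekaran et al. (2012). Scenario reduction (e.g., Goerigk & Khosravi, 2022) also shrinks uncertainty sets, but it counts points rather than dimensions.

**Notations.** A *group* is a nonempty subset $g$ of $[m]=\{1,\dots,m\}$. We write $I_g$ for the coordinate projection onto $g$, $x_g=I_gx$, and $\mathbf 1$ for the all-ones vector. The Frobenius, spectral and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. Throughout, $R$ is a norm on $\mathbb R^m$, $R^*$ is its dual norm, and $K=\{v:R^*(v)\le1\}$. The distance $\delta=\delta(R)$ is the least number for which some positive definite $Q$ satisfies

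$$x^\top Qx\le R(x)^2\le\delta^2\,x^\top Qx\qquad\text{for all }x. \tag{2}$$

The symbols $\gamma$ and $\Gamma$ denote a standard Gaussian vector and a standard Gaussian $n\times m$ matrix. Unit vectors are Euclidean unless stated otherwise.

## 2. Unified Dimension Bounds

This section proves lower and upper bounds that hold for every norm.

### 2.1. Preliminary

We first recall the result to be sharpened. Fix matrices $W_1,\dots,W_t\in\mathbb R^{m\times m}$, families of groups $G_1,\dots,G_t$ that each cover $[m]$, and bounds $c_g\ge0$. Let

$$R(\beta)=\sum_{i=1}^t\max_{\alpha\in K_i}\alpha^\top W_i\beta,\qquad K_i=\{\alpha:\|\alpha_g\|_p\le c_g\ \ \forall g\in G_i\}. \tag{3}$$

**Theorem 1** (Yang & Xu, 2013)**.** *Let $U$ consist of the sums $\sum_i\Delta^{(i)}W_i$ in which, for every $i$ and $g\in G_i$, the entrywise $\ell_p$ norm of $\Delta^{(i)}I_g$ is at most $c_g$. Then $\max_{\Delta\in U}\|z-\Delta\beta\|_p=\|z\|_p+R(\beta)$ for all $z$ and $\beta$.*

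We call a norm of the form (3) *Lasso-like*, with $t$ terms and exponent $p$. Until Section 5 the loss is $\ell_2$.

A nonempty compact set $U$ *realizes $R$ with distortion $D\ge1$* if

$$\|z\|_2+R(\beta)/D\ \le\ \max_{\Delta\in U}\|z-\Delta\beta\|_2\ \le\ \|z\|_2+R(\beta)\qquad\text{for all }z,\beta. \tag{4}$$

Let $N_n(R,D)$ be the least affine dimension of such a set. The case $D=1$ is exact equivalence. The next lemma shows that nothing would be gained by asking only for equal minimizers.

**Lemma 1.** *The following are equivalent.*

*(a) $U$ realizes $R$ with distortion $D$.*

*(b) $R(\beta)/D\le\max_{\Delta\in U}u^\top\Delta\beta\le R(\beta)$ for all unit $u$ and all $\beta$.*

*(c) For all $X$ and $y\ne0$: if $\beta=0$ solves the regression penalized by $R/D$, then it solves (1); and if it solves (1), then it solves the regression penalized by $R$.*

*Proof.* Writing $\|x\|_2=\max_{\|u\|_2=1}u^\top x$ shows that (b) implies (a). For the converse take $z=-su$. As $s\to\infty$, we have $\|su+\Delta\beta\|_2-s\to u^\top\Delta\beta$ uniformly on $U$.

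For (c), put $u=-y/\|y\|_2$ and $K_u=\operatorname{conv}\{\Delta^\top u:\Delta\in U\}$. The objective of (1) is convex, with directional derivative $\max_{\Delta}u^\top(X+\Delta)\beta$ at zero. So zero solves (1) if and only if $-X^\top u\in K_u$. For the two penalized problems, the conditions are $-X^\top u\in K/D$ and $-X^\top u\in K$. Hence (c) says that $K/D\subseteq K_u\subseteq K$ for all unit $u$, which is (b). □

Let $\mathcal C=\{A\in\mathbb R^{n\times m}:\|Ax\|_2\le R(x)\ \forall x\}$. This is the uncertainty set of Bertsimas & Copenhaver (2018). Call a linear subspace $L\subseteq\mathbb R^{n\times m}$ *$D$-sufficient* if

$$\max_{A\in L\cap\mathcal C}u^\top A\beta\ge R(\beta)/D\qquad\text{for all unit }u\text{ and all }\beta. \tag{5}$$

Then **$N_n(R,D)$ is the least dimension of a $D$-sufficient subspace**. Indeed, if $L$ is $D$-sufficient, then $L\cap\mathcal C$ satisfies (b). If $U$ satisfies (b), then so does $(U-U)/2$. This set lies in $\mathcal C$, and the dimension of its span is the affine dimension of $U$.

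Both $N_n(R,D)$ and $\delta$ are unchanged by an invertible linear change of the variable $\beta$.

We use two standard Gaussian inequalities. For a compact set $S$, let $w(S)=\mathbb E\max_{x\in S}\langle\gamma,x\rangle$ and $\operatorname{rad}(S)=\max_{x\in S}\|x\|_2$.

* If $S$ is a closed subset of the unit sphere and $\Phi$ is a standard Gaussian matrix with $d$ rows, then (Gordon, 1988)
$$\mathbb E\min_{x\in S}\|\Phi x\|_2\ge d/\sqrt{d+1}-w(S). \tag{6}$$
* If $S\subset\mathbb R^n$ and $T\subset\mathbb R^m$ are compact and symmetric, then (Chevet, 1978; Gordon, 1985)
$$\mathbb E\max_{u\in S,\,x\in T}u^\top\Gamma x\le\operatorname{rad}(T)\,w(S)+\operatorname{rad}(S)\,w(T). \tag{7}$$
In particular, $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt n+\sqrt m$.

### 2.2. Main Results

**Theorem 2.** *For every norm $R$, all $n,m$ and all $D\ge1$,*

$$N_n(R,D)\ge\max\{n,\ m,\ n\delta^2/D^2\}.$$

*For $D>1$,*

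$$N_n(R,D)\le(\sqrt n+\sqrt m)^2\Big(1+\frac{\delta}{\sqrt{D^2-1}}\Big)^2+2.$$

*In particular, for $n\ge m$ and $D\ge2$, $N_n(R,D)$ is within a universal factor of $n(1+\delta^2/D^2)$.*

The lower bound combines a trace argument familiar from the theory of widths (Pinkus, 1985) with a dual description of $\delta$ in the spirit of Kwapień (1972).

**Lemma 2.** *Let $(u,b)$ be a finitely supported random pair in $\mathbb R^n\times\mathbb R^m$, let $L\subseteq\mathbb R^{n\times m}$ be a subspace, and let $a,s>0$. Suppose that for each value $(u_0,b_0)$ of the pair, some $A\in L$ satisfies $u_0^\top Ab_0\ge a$ and $\mathbb E(u^\top Ab)^2\le s$. Then $\dim L\ge a^2/s$.*

*Proof.* The random variables $u^\top Ab$, for $A\in L$, form a space with an $L^2$-orthonormal basis $\phi_1,\dots,\phi_d$, where $d\le\dim L$. By Cauchy–Schwarz, $a^2\le s\sum_l\phi_l(u_0,b_0)^2$ at each value. Taking expectations gives $a^2\le sd$. □

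For the upper bound, let $\pi(Y)=\max_{A\in\mathcal C}\langle A,Y\rangle$. By the bipolar theorem, the unit ball of this norm is $\operatorname{conv}\{u\beta^\top:\|u\|_2=R(\beta)=1\}$. Call $Z$ an *obstruction* if

$$\pi(u\beta^\top-Z)<R(\beta)/D\qquad\text{for some unit }u\text{ and some }\beta. \tag{8}$$

Obstructions form a cone. This cone excludes zero, because $\pi(u\beta^\top)=R(\beta)$.

**Lemma 3.** *If $\mathbb E\sup_Z\langle\Gamma,Z\rangle/\|Z\|_F\le\omega$, where $Z$ ranges over the obstructions, then $N_n(R,D)\le\omega^2+2$.*

*Proof.* Let $d=\lceil\omega^2\rceil+1$, so that $d/\sqrt{d+1}>\omega$. Apply (6) to the closure of the set of normalized obstructions. It gives a linear map $\Phi:\mathbb R^{n\times m}\to\mathbb R^d$ whose kernel contains no obstruction. For $L=(\ker\Phi)^\perp$, duality gives

$$\max_{A\in L\cap\mathcal C}u^\top A\beta=\min_{Z\in\ker\Phi}\pi(u\beta^\top-Z)\ge R(\beta)/D.\qquad\square$$

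The next bound uses three quantities that depend on the choice of coordinates:

$$\rho=\max_{v\in K}\|v\|_2,\qquad\sigma=\max_{R(x)\le1}\|x\|_2,\qquad w=\mathbb E R^*(\gamma).$$

**Lemma 4.** *For $D>1$,*

$$N_n(R,D)\le\Big(\sqrt n+\sqrt m+\frac{\rho(\sigma\sqrt n+w)}{\sqrt{D^2-1}}\Big)^2+2.$$

*Proof.* Scale an obstruction so that $R(\beta)=1$ in (8). Then

$$Z=u\beta^\top-\sum_i\lambda_iu_i\beta_i^\top,\qquad\|u_i\|_2=R(\beta_i)=1,\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le1/D.$$

Put $P=I-uu^\top$, $a=\sum_i\lambda_i|u^\top u_i|$ and $b=\sum_i\lambda_i\|Pu_i\|_2$. The triangle inequality in the plane gives $a^2+b^2\le D^{-2}$. By Cauchy–Schwarz, $a+b\sqrt{D^2-1}\le1$. Therefore

$$b\sqrt{D^2-1}\le1-a\le R(Z^\top u)\le\rho\|Z\|_F.$$

Since $Z=uu^\top Z-\sum_i\lambda_i(Pu_i)\beta_i^\top$, we obtain

$$\frac{\langle\Gamma,Z\rangle}{\|Z\|_F}\le\|\Gamma\|_{\rm op}+\frac{\rho}{\sqrt{D^2-1}}\max_{R(x)\le1}\|\Gamma x\|_2.$$

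Now apply (7) and Lemma 3. □

*Proof of Theorem 2.* Let $L$ be $D$-sufficient. By (5), $\{A\beta:A\in L\}=\mathbb R^n$ for any $\beta\ne0$, and $\{A^\top u:A\in L\}=\mathbb R^m$ for any unit $u$. So $\dim L\ge\max\{n,m\}$.

Consider the compact convex sets

$$\mathcal Q=\{Q\succeq0:x^\top Qx\le R(x)^2\ \forall x\},\qquad\mathcal S=\operatorname{conv}\{xx^\top:R(x)=1\}.$$

By (2) and the minimax theorem,

$$\delta^{-2}=\max_{Q\in\mathcal Q}\min_{S\in\mathcal S}\langle Q,S\rangle=\min_{S\in\mathcal S}\max_{Q\in\mathcal Q}\langle Q,S\rangle.$$

Hence there is a finitely supported random vector $b$ with

$$R(b)=1,\qquad\mathbb E\,b^\top Qb\le\delta^{-2}\quad\text{for all }Q\in\mathcal Q. \tag{9}$$

Let $u$ be an independent, uniformly chosen standard basis vector of $\mathbb R^n$. If $A\in\mathcal C$, then $A^\top A\in\mathcal Q$, so $\mathbb E(u^\top Ab)^2\le1/(n\delta^2)$. Lemma 2 with $a=1/D$ gives $\dim L\ge n\delta^2/D^2$.

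For the upper bound, change variables so that $Q=I$ in (2). Then $\rho\le\delta$, $\sigma\le1$ and $w\le\sqrt m$, and Lemma 4 gives the claim. □

We next compute $\delta$ for the two group penalties treated by Yang & Xu. Fix groups that cover $[m]$ and weights $c_g>0$. The *overlapping group Lasso* is $R(\beta)=\sum_gc_g\|\beta_g\|_2$. The *latent group Lasso* (Jacob et al., 2009) is

$$R(\beta)=\min\Big\{\sum_gc_g\|x^g\|_2:\ \sum_gx^g=\beta,\ \operatorname{supp}x^g\subseteq g\Big\}, \tag{10}$$

and its dual ball is $K=\{v:\|v_g\|_2\le c_g\ \forall g\}$. For either penalty put $\Lambda=\operatorname{diag}(R(e_1),\dots,R(e_m))$. Thus $\Lambda_{jj}=\sum_{g\ni j}c_g$ for the first and $\Lambda_{jj}=\min_{g\ni j}c_g$ for the second.

**Lemma 5.** *For both penalties, $\delta=\max_{v\in K}\|\Lambda^{-1}v\|_2$.*

*Proof.* The right side equals $\max_{x\ne0}R(x)/\|\Lambda x\|_2$. In both cases the triangle inequality gives $\|\Lambda x\|_2\le R(x)$, so this maximum is at least $\delta$. Conversely, $R$ is invariant under changing the signs of coordinates. Averaging (2) over these signs gives

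$$R(x)^2\le\delta^2\sum_jQ_{jj}x_j^2\le\delta^2\|\Lambda x\|_2^2.\qquad\square$$

For $k$ disjoint groups this gives $\delta^2=k$. For the latent group Lasso it gives the linear program

$$\delta^2=\max\Big\{\sum_jx_j/\Lambda_{jj}^2:\ x\ge0,\ \sum_{j\in g}x_j\le c_g^2\ \ \forall g\Big\}. \tag{11}$$

With equal weights, its value is the fractional covering number of the groups. Obozinski & Bach (2012) discuss the relation between this penalty and fractional set covers.

Let $h(n)=8a+2^b$ be the Hurwitz–Radon number, where $n$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$.

**Corollary 1** (Non-overlapping Group Lasso)**.** *With $k$ disjoint groups, $N_n(R,1)\ge nk$. Equality holds if every group has at most $h(n)$ elements.*

*Proof.* Theorem 2 gives the lower bound. If $|g|\le h(n)$, the Hurwitz–Radon theorem (see Shapiro, 2000) gives a linear map $J_g:\mathbb R^g\to\mathbb R^{n\times n}$ with $J_g(x)^\top J_g(x)=\|x\|_2^2I$. Let $U$ consist of the maps

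$$\beta\mapsto\sum_gc_gJ_g(\beta_g)\xi^g,\qquad\xi^g\in\mathbb R^n,\ \|\xi^g\|_2\le1.$$

This set has dimension at most $nk$, and $U\beta$ is the Euclidean ball of radius $R(\beta)$. □

**Corollary 2** (Standard Lasso)**.** *We have $N_n(\|\cdot\|_1,D)\ge nm/D^2$. Equality holds if $D^2$ is an integer that divides $m$ and is at most $h(n)$.*

*Proof.* Here $\delta^2=m$. For a partition into groups of size $D^2$, we have $\|\beta\|_1/D\le\sum_g\|\beta_g\|_2\le\|\beta\|_1$. Apply Corollary 1. □

So the lower bound of Theorem 2 is attained. To test the upper bound we use the *$k$-support norm* (Argyriou et al., 2012). This is (10) with all groups of size $k$ and unit weights. It is Lasso-like with $t=1$, and (11) gives $\delta^2=m/k$.

**Proposition 1.** *For the $k$-support norm with $2\le k<m$, all $n$ and all $D\ge1$,*

$$N_n(R,D)\ge\frac{n\delta^2}{D^2/k+(D^2-1)\,\delta^2/(\delta^2-1)}.$$

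*Proof.* Let $L$ be $D$-sufficient. Every sign vector $\varepsilon$ satisfies $\varepsilon/\sqrt k\in K$, so $R(\varepsilon)\ge m/\sqrt k$. Given $\varepsilon$ and a unit vector $u_0$, choose $A\in L\cap\mathcal C$ with $u_0^\top A\varepsilon\ge m/(D\sqrt k)$.

Let $\tau$ and $\eta$ be the mean diagonal and mean off-diagonal entries of $\operatorname{diag}(\varepsilon)A^\top A\operatorname{diag}(\varepsilon)$. Averaging $\|A\varepsilon_g\|_2^2\le k$ over the groups, and using $\|A\varepsilon\|_2^2\ge m^2/(kD^2)$, gives

$$\tau+(k-1)\eta\le1,\qquad\tau+(m-1)\eta\ge\frac m{kD^2}.$$

Eliminating $\eta$ yields

$$\frac{\|A\|_F^2}{m}=\tau\le\frac1k+\frac m{m-k}\,(1-D^{-2}).$$

Apply Lemma 2 with a uniform basis vector $u$ and an independent uniform sign vector $b$, for which $\mathbb E(u^\top Ab)^2=\|A\|_F^2/n$. □

Fix $D>1$. As $k\to\infty$ with $m/k$ fixed, this bound divided by $n$ tends to $(\delta^2-1)/(D^2-1)$. Hence, for $n\gg m$ and large $\delta$, the leading term $n\delta^2/(D^2-1)$ in Theorem 2 cannot be improved even by a constant factor.

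## 3. Exact Equivalence

The upper bound of Theorem 2 diverges as $D\to1$, and Proposition 1 shows that it must. In this section we determine what happens at $D=1$ for specific penalties. We begin with the overlapping group Lasso, where exactness costs only a constant factor when $n\ge m$.

**Theorem 3.** *For the overlapping group Lasso, with any covering family of groups and any positive weights,*

$$n\delta^2\le N_n(R,1)\le5\delta^2(\sqrt n+\sqrt m)^2+2.$$

The proof bounds $R^2$ from below by a quadratic form that is tight at a given $\beta$ and is small in only a few directions.

**Lemma 6.** *Let $R$ be a norm, $\Lambda$ an invertible diagonal matrix, and $\kappa\ge1$. Suppose that for each $\beta$ there are a vector $v$ and a matrix $T$ with $v^\top\beta=R(\beta)$, $\|\Lambda^{-1}v\|_2\le\kappa$, $\|T\|_F\le\kappa$ and*

$$(v^\top x)^2+\|(I-T)\Lambda x\|_2^2\le R(x)^2\qquad\text{for all }x. \tag{12}$$

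*Then $N_n(R,1)\le5\kappa^2(\sqrt n+\sqrt m)^2+2$.*

*Proof.* After a change of variables we may assume $\Lambda=I$. Let $Z$ be an obstruction for $D=1$, with $u,\beta$ as in (8), and put $P=I-uu^\top$. For $H\in\mathbb R^{n\times m}$ with $\|H\|_{\rm op}\le1$, define

$$A=uv^\top-PH(I-T).$$

By (12), $A\in\mathcal C$. Also $u^\top A\beta=R(\beta)$, so (8) forces $\langle A,Z\rangle>0$. Optimizing over $H$ gives

$$\|PZ(I-T)^\top\|_{\rm tr}\le u^\top Zv\le\kappa\|Z^\top u\|_2.$$

Now write $Z=uu^\top Z+PZ(I-T)^\top+PZT^\top$. Since $\|PZT^\top\|_{\rm tr}\le\|PZ\|_F\|T\|_F$,

$$\|Z\|_{\rm tr}\le(1+\kappa)\|Z^\top u\|_2+\kappa\|PZ\|_F\le\sqrt5\,\kappa\|Z\|_F.$$

Thus $\langle\Gamma,Z\rangle\le\sqrt5\,\kappa\|\Gamma\|_{\rm op}\|Z\|_F$, and Lemma 3 applies. □

*Proof of Theorem 3.* The lower bound is in Theorem 2. For the upper bound, fix $\beta$ and choose unit vectors $a^g$, supported on $g$, with $(a^g)^\top\beta=\|\beta_g\|_2$. Recall that $\Lambda=\sum_gc_gI_g$, and set

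$$v=\sum_gc_ga^g,\qquad T=\Big(\sum_gc_ga^g(a^g)^\top\Big)\Lambda^{-1}.$$

Then $v\in K$ and $v^\top\beta=R(\beta)$. In $\mathbb R\times\mathbb R^m$ we have

$$\big(v^\top x,\ (I-T)\Lambda x\big)=\sum_gc_g\Big((a^g)^\top x,\ \big(I_g-a^g(a^g)^\top\big)x\Big).$$

The $g$-th summand has Euclidean norm $c_g\|x_g\|_2$, so the triangle inequality gives (12).

Define $\bar v$ by $\bar v_j=\sum_gc_g|a^g_j|$. Then $\bar v\in K$, and column $j$ of $T$ has norm at most $\bar v_j/\Lambda_{jj}$. By Lemma 5,

$$\|T\|_F\le\|\Lambda^{-1}\bar v\|_2\le\delta,\qquad\|\Lambda^{-1}v\|_2\le\delta.$$

Apply Lemma 6 with $\kappa=\delta$. □

**Corollary 3** (Groups of Arbitrary Size)**.** *For the group Lasso with $k$ disjoint groups and all $n,m$,*

$$\max\{nk,m\}\le N_n(R,1)\le12nk+10m.$$

*Proof.* The lower bound is in Theorem 2. Theorem 3, applied to a single group $g$, gives a 1-sufficient subspace of $\mathbb R^{n\times g}$ of dimension at most $12n+10|g|$. The direct sum of these subspaces is 1-sufficient for $R$. □

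**Corollary 4** (Sparse Group Lasso)**.** *Let $R(\beta)=\sum_gc_g\|\beta_g\|_2+\lambda\|\beta\|_1$, where the groups partition $[m]$ and $c_g,\lambda>0$. For $n\ge m$,*

$$N_n(R,1)=\Theta\bigg(n\sum_g\Big(\frac{c_g+\lambda\sqrt{|g|}}{c_g+\lambda}\Big)^2\bigg).$$

*Proof.* By Lemma 5 the sum equals $\delta^2$. Apply Theorem 3. □

For example, the penalty $\|\beta\|_2+\|\beta\|_1/\sqrt m$ has $\delta\le2$. It has a kink along every coordinate hyperplane, yet $O(n+m)$ uncertain parameters produce it exactly.

The remaining penalties behave differently, because the corners of $K$ leave the adversary little freedom. For $v\in K$, let $F_v=\operatorname{span}\{x:v^\top x=R(x)\}$.

**Lemma 7.** *Let $L$ be 1-sufficient. For every unit $u$ and every $v\in K$, some $A\in L$ satisfies $Ax=(v^\top x)u$ for all $x\in F_v$, and also $A^\top u=v$.*

*Proof.* The compact convex set $\{A^\top u:A\in L\cap\mathcal C\}$ has support function $R$, so it equals $K$. Choose $A\in L\cap\mathcal C$ with $A^\top u=v$. If $v^\top x=R(x)$, then $u^\top Ax=R(x)\ge\|Ax\|_2$, which forces $Ax=(v^\top x)u$. This identity extends to $F_v$ by linearity. □

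**Theorem 4.** *If $R$ is a polyhedral norm, then $N_n(R,1)=nm$. This includes the standard and fused Lasso with positive weights, and the generalized Lasso $\|W\beta\|_1$ with $W$ injective.*

*Proof.* At a vertex $v$ of $K$ we have $F_v=\mathbb R^m$. By Lemma 7, a 1-sufficient subspace contains $uv^\top$ for every unit $u$ and every vertex $v$. These matrices span $\mathbb R^{n\times m}$. □

**Theorem 5.** *Let $R$ be a latent group Lasso, and let $r$ be the dimension of the span of the indicator vectors $\mathbf 1_g$ of its groups. For any positive weights,*

$$N_n(R,1)\le5r(\sqrt n+\sqrt m)^2+2.$$

*If $c_g$ is proportional to $\sqrt{|g|}$, then also $N_n(R,1)\ge nr$.*

*Proof.* We first prove the upper bound. At a vertex of the feasible set of (11), the columns of the incidence matrix indexed by the support are linearly independent. The support therefore has at most $r$ elements. Since $x_j\le\Lambda_{jj}^2$ on the feasible set, $\delta^2\le r$.

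Given $\beta$, choose $v\in K$ with $v^\top\beta=R(\beta)$. By Lemma 5, $\|\Lambda^{-1}v\|_2\le\sqrt r$. Let $T$ be the orthogonal projection onto the span of the vectors $\Lambda v_g=\Lambda\operatorname{diag}(v)\mathbf 1_g$. Then $\|T\|_F\le\sqrt r$.

Suppose $x$ is supported on $g$. Write $x=x'+x''$, where $x'$ is a multiple of $v_g$ and $x''\perp v_g$. Then

$$|v^\top x|\le c_g\|x'\|_2,\qquad\|(I-T)\Lambda x\|_2=\|(I-T)\Lambda x''\|_2\le c_g\|x''\|_2.$$

So the left side of (12) is at most $c_g^2\|x\|_2^2$. Its square root is a seminorm, and therefore (10) gives (12) for all $x$. Apply Lemma 6 with $\kappa=\sqrt r$.

For the lower bound, scale so that $c_g=\sqrt{|g|}$, and let $F=\operatorname{span}\{\mathbf 1_g\}$. Every sign vector $v$ lies in $K$ and satisfies $v^\top v_g=|g|=R(v_g)$. Hence $F_v\supseteq\operatorname{diag}(v)F$.

The space $F\cap\mathbf 1^\perp$ has dimension $r-1$. By row reduction it has a basis $f_1,\dots,f_{r-1}$ with pivot coordinates $j_1,\dots,j_{r-1}$: the entry $(f_l)_{j_i}$ is $1$ if $l=i$ and $0$ otherwise. Put $v^i=\mathbf 1-2e_{j_i}$ for $i<r$, and put $v^r=f_r=\mathbf 1$. For $l<i\le r$, multiplication by $\operatorname{diag}(v^i)$ fixes $f_l$. Consequently

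$$f_l\in F_{v^i}\ \text{ and }\ (v^i)^\top f_l=0\quad\text{for }l<i,\qquad(v^i)^\top f_i\in\{-2,m\}.$$

Let $L$ be 1-sufficient. We claim that $A\mapsto(Af_1,\dots,Af_r)$ maps $L$ onto $\mathbb R^{n\times r}$. If not, there are vectors $z_1,\dots,z_r$, not all zero, with $\sum_lz_l^\top Af_l=0$ for all $A\in L$. Let $i$ be the largest index with $z_i\ne0$, and take $A$ from Lemma 7 with $u=z_i/\|z_i\|_2$ and $v=v^i$. Then $Af_l=0$ for $l<i$, so the sum equals $\|z_i\|_2(v^i)^\top f_i\ne0$. This contradiction proves the claim, and $\dim L\ge nr$. □

**Remark.** Let $m$ be even and $n\ge m$. Take all intervals of length $m/2$ as groups, with equal weights. Then $r=m/2+1$, while (11) gives $\delta^2=2$. This latent group Lasso needs $\Theta(nm)$ parameters for exact equivalence and only $\Theta(n)$ at distortion two. By Theorems 2 and 3, no overlapping group Lasso has such a gap when $n\ge m$.

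## 4. High-Dimensional Regime

When $m\gg n$, the term $m\delta^2$ dominates the upper bound of Theorem 2. For Lasso-like norms, it can be replaced by a term that does not involve $\delta$.

**Theorem 6.** *Let $R$ be Lasso-like with $t$ terms and exponent $2$. For all $n,m$ and $D>1$,*

$$N_n(R,D)\le\bigg(\sqrt n+\sqrt m+2\sqrt{\frac{n\delta^2+2m\log(2tm)}{D^2-1}}\bigg)^2+2.$$

*In particular, for universal constants $c,C>0$,*

$$c\,(n\delta^2+m)\le N_n(R,2)\le C\,\big(n\delta^2+m\log(2tm)\big).$$

We use the theorem of John (1948) in the following form. There are finitely many $v_l\in K$ and probability weights $\mu_l$ such that $J=m\sum_l\mu_lv_lv_l^\top$ is invertible and

$$v^\top J^{-1}v\le1\ \text{ for all }v\in K,\quad\text{with equality at each }v_l. \tag{13}$$

**Lemma 8.** *Let $R$ be Lasso-like with $t$ terms and exponent $2\le p<\infty$, and put $\ell=2m\log(2tm)$. For any $\theta>0$, there is a linear change of variables after which*

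$$\rho^2\le\theta^2\delta^2+\ell,\qquad\sigma\le1/\theta,\qquad w\le1.$$

*Proof.* By (3), $K=\sum_iW_i^\top K_i$. Write $v_l=\sum_iW_i^\top\alpha^{il}$ with $\alpha^{il}\in K_i$, and put $\xi^i=\sum_l\sqrt{\mu_l}\,\gamma_l\alpha^{il}$. The Gaussian vector $\sqrt m\sum_iW_i^\top\xi^i$ has covariance $J$.

Let $s^i_j$ be the standard deviation of $\xi^i_j$. Since $p\ge2$, Jensen's inequality gives $(s^i_j)^p\le\sum_l\mu_l|\alpha^{il}_j|^p$. Hence $s^i\in K_i$.

Let $M$ be the maximum of $|\xi^i_j|/s^i_j$ over the pairs with $s^i_j>0$. Then $\xi^i\in MK_i$ for all $i$. As $M$ is the largest absolute value of at most $tm$ standard Gaussian variables, $\mathbb EM\le\sqrt{2\log(2tm)}$. Therefore

$$\mathbb ER^*(J^{1/2}\gamma)\le\sqrt\ell. \tag{14}$$

Take $Q$ from (2), so that $v^\top Q^{-1}v\le\delta^2$ on $K$. Define $\Sigma$ by $\Sigma^{-1}=\theta^2Q^{-1}+\ell J^{-1}$, and use $\Sigma^{1/2}\beta$ as the new variable. Then

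$$\rho^2=\max_{v\in K}v^\top\Sigma^{-1}v\le\theta^2\delta^2+\ell.$$

The bound $\Sigma\preceq Q/\theta^2$ gives $\sigma\le1/\theta$. Finally, the expected norm of a centered Gaussian vector is monotone in its covariance. So $\Sigma\preceq J/\ell$ and (14) give $w=\mathbb ER^*(\Sigma^{1/2}\gamma)\le1$. □

*Proof of Theorem 6.* Apply Lemma 8 with $\theta=\sqrt n$, and then Lemma 4. The lower bound is in Theorem 2. □

The logarithm cannot be dropped, even for $t=1$.

**Proposition 2.** *Let $R$ be the $k$-support norm with $n=k$ and $m=k^2$, so that $n\delta^2=m$. For all sufficiently large $k$ and all $D\ge1$,*

$$N_n(R,D)\ge\frac{m\log m}{10D^2}.$$

*Proof.* Let $A\in\mathcal C$ have columns $A_j$. Then $\|A_j\|_2\le1$ for every $j$. Since $A^\top\gamma\in\|\gamma\|_2K$, fewer than $k$ indices $j$ can satisfy

$$(A_j^\top\gamma)^2>\|\gamma\|_2^2/k. \tag{15}$$

If $\|A_j\|_2^2\ge4/\log k$, then for large $k$ the event (15) has probability at least

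$$\Pr\big(|\gamma_1|>\sqrt{\log k}\big)-\Pr\big(\|\gamma\|_2^2>4k\big)\ge k^{-2/3}.$$

Indeed, the first probability has order $(k\log k)^{-1/2}$, and the second is at most $e^{-k/2}$. Taking expectations, there are at most $k^{5/3}$ such columns. For large $k$ it follows that

$$\|A\|_F^2\le\frac{4m}{\log k}+k^{5/3}\le\frac{10m}{\log m}.$$

Apply Lemma 2 with the random pair from Proposition 1, $a=m/(D\sqrt k)$ and $s=10m/(k\log m)$. □

## 5. General Loss Functions

Theorem 1 holds for every $\ell_p$ loss. Let $N_n^{(p)}(R,D)$ be the least dimension when $\|\cdot\|_p$ replaces $\|\cdot\|_2$ in (4).

**Theorem 7.** *For $1<p<\infty$, every norm $R$, all $n,m$ and all $D\ge1$,*

$$N_n^{(p)}(R,D)\ge\max\{n\delta^2,\ mn^{|1-2/p|}\}/D^2.$$

*If $2\le p<\infty$ and $R$ is Lasso-like with $t$ terms and exponent $p$, then*

$$N_n^{(p)}(R,2)\le36p\,n\delta^2+72\,mn^{1-2/p}\log(2tm)+2.$$

*Proof.* Let $1/p+1/q=1$. For $\|u\|_q=1$, let $z_u$ satisfy $\|z_u\|_p=u^\top z_u=1$. The $\ell_p$ norm has gradient $u$ at $z_u$. Taking $z=-sz_u$ in the proof of Lemma 1 shows that (a) and (b) remain equivalent, with $u$ now ranging over the $\ell_q$ unit sphere. With this convention and $\mathcal C=\{A:\|Ax\|_p\le R(x)\ \forall x\}$, the reduction to subspaces and Lemma 3 hold with the same proofs.

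For the lower bounds, consider two random vectors on the $\ell_q$ unit sphere: a uniform basis vector, and a uniform sign vector multiplied by $n^{-1/q}$. Their second-moment matrices are $I/n$ and $n^{-2/q}I$. Let $u$ be the one with the smaller matrix and $u'$ the other. Then, for all $x\in\mathbb R^n$,

$$\mathbb E(u^\top x)^2\le\|x\|_p^2/n,\qquad\mathbb E(u^\top x)^2=n^{-|1-2/p|}\,\mathbb E(u'^\top x)^2. \tag{16}$$

Let $A\in\mathcal C$. By the first part of (16), $nA^\top\mathbb E[uu^\top]A\in\mathcal Q$. For an independent $b$ as in (9), this gives $\mathbb E(u^\top Ab)^2\le1/(n\delta^2)$. Lemma 2 yields the first lower bound.

Next let $b$ equal $J^{-1}v_l$ with probability $\mu_l$, independently of $u$ and $u'$. By (13), $R(b)=1$ and $\mathbb E(v^\top b)^2=v^\top J^{-1}v/m\le1/m$ for $v\in K$. Since $A^\top u'\in K$, the second part of (16) gives $\mathbb E(u^\top Ab)^2\le n^{-|1-2/p|}/m$. Lemma 2 yields the second lower bound.

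For the upper bound, use the coordinates of Lemma 8 with $\theta=\sqrt p\,n^{1/p}$. Let $Z$ be an obstruction for $D=2$, scaled so that $R(\beta)=1$. Then $\pi(Z)\le3/2$. Choose $v\in K$ with $v^\top\beta=1$. Since $z_uv^\top\in\mathcal C$,

$$1/2\le\langle z_uv^\top,Z\rangle\le n^{1/2-1/p}\rho\,\|Z\|_F.$$

The $\ell_q$ unit ball has radius $1$ and Gaussian width $\mathbb E\|\gamma\|_p\le\theta$. By (7),

$$\mathbb E\sup_Z\frac{\langle\Gamma,Z\rangle}{\|Z\|_F}\le3n^{1/2-1/p}\rho\,(\sigma\theta+w)\le6n^{1/2-1/p}\sqrt{\theta^2\delta^2+\ell}.$$

Lemma 3 completes the proof. □

**Remark.** The endpoints must be excluded. The set $\{e_1v^\top:v\in K\}$ for $p=1$, and the set $\{\mathbf 1v^\top:v\in K\}$ for $p=\infty$, realize any norm exactly with only $m$ parameters.

## 6. Conclusions

We have measured how far the uncertainty sets behind Lasso-like algorithms can be compressed. For the $\ell_2$ loss and $n\ge m$, matching a norm within a factor of two takes $\Theta(\delta^2)$ uncertain parameters per sample. The same number gives exact equivalence for every overlapping group Lasso. Polyhedral norms and the latent group Lasso can need far more.

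Some cases remain open. Our bounds on exact equivalence need not match for overlapping groups when $n\ll m$, or for the latent group Lasso with arbitrary weights. For $1<p<2$ we proved only a lower bound. Apart from the Hurwitz–Radon construction, our small sets for $2\le p<\infty$ come from random subspaces, and explicit ones would be of interest.
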